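# Integer Programs of Small Incidence Treewidth: Faster Joins and a Weaker Bound on Partial Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganian, Ordyniak and Ramanujan (2017) solve Integer Linear Programming (ILP) along a tree decomposition of the incidence graph of width $k$. Their algorithm needs a bound $\Gamma$ on the partial sums of all constraints, and its running time is quadratic in the table size $(2\Gamma+1)^{k+1}$. We weaken the hypothesis and lower the exponent. Our algorithms are randomized, never err, and accept integer objective coefficients of any length.

First, under the original hypothesis, the dependence on the table size drops to $(2\Gamma+1)^{1.873(k+1)}$. Second, we exempt a set of *free* variables from the bound on partial sums. These may range over arbitrary finite intervals, provided that each connected block they form has subdeterminants at most $\Delta$. If the remaining variables contribute at most $\Gamma_X$ to each block, the expected running time is $2^{O(k^3\log^3\Delta)}(2\Gamma_X+1)^{1.873(k+1)}$ times a polynomial. In particular, ILP with finite variable bounds is fixed-parameter tractable parameterized by incidence treewidth and the largest subdeterminant.

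## Introduction

Many problems in planning, scheduling and routing are solved by writing them as integer linear programs. This makes it important to know which structural properties of a program permit an efficient exact algorithm. We study the following problem.

> **INTEGER LINEAR PROGRAMMING**
> *Input:* $m$ linear inequalities and a linear objective over $n$ variables, with integer coefficients written in binary.
> *Task:* Find an integer assignment that satisfies the inequalities and maximizes the objective.

Ganian, Ordyniak and Ramanujan (2017) introduced incidence treewidth to this setting. Let $\Gamma$ be the largest absolute value that any part of a constraint attains in a feasible assignment. Their main theorem (Theorem 6) solves ILP on a decomposition of width $k$ with $O((2\Gamma+1)^{2k+2}k(n+m))$ operations. (They write $\Gamma$ for the size of the range $[-\Gamma,\Gamma]$.) Del Pia (2025) extended the resulting tractability to a more general width measure, with a running time cubic in that measure.

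Two features limit the theorem. It examines all pairs of records at each join node, and a single variable with a large range makes $\Gamma$ large.

Our first contribution lowers the exponent from $2$ to $1.873$ under the same hypothesis (Theorem 3). A join is a $(\max,+)$-convolution. Alman and Vassilevska Williams (2026) gave the first truly subquadratic algorithms for this operation and for 3SUM, and Stoian (2026) applied their work to subset convolution. The exponent for 3SUM has since fallen to $1.965$ (Chan et al. 2026) and to $1.921$ (arXiv:2612.10907). A join needs every output of a convolution with long entries. The best exponent we found for that task is $1.9602$, reported by Chen et al. (2026) from work of Wang and Zhou. We give a direct algorithm that uses none of these results.

Our second contribution weakens the hypothesis (Theorem 7). Only some of the variables need bounded partial sums. For the others, it suffices to bound the subdeterminants by $\Delta$, separately in each connected block. When all variables are of the second kind, the proximity theorem of Cook et al. (1986) and the original theorem give time $(n\Delta)^{O(k)}$ times a polynomial. We remove $k$ from the exponent of $n$. Related fixed-parameter algorithms assume bounded primal or dual treewidth together with a bound on the Graver basis (Koutecký, Levin, and Onn 2018; Eisenbrand et al. 2019). Here the necessary bound on the Graver basis is proved, and both constraints and variables may have high degree.

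After the preliminaries, we devote one section to each contribution. Each section credits the earlier ideas that it uses.

## Preliminaries

### Integer Linear Programming

An instance $I$ consists of constraints $A$ with right-hand sides $b_A$ and an objective $\eta$. Every variable occurs in some constraint. For a partial assignment $\alpha$, we write $A(\alpha)$ and $\eta(\alpha)$ for the sums of the terms whose variables are assigned. The number $\Gamma$ bounds $|A(\alpha)|$ for every constraint $A$ and every $\alpha$ that extends to a feasible assignment. We assume $\Gamma\ge1$.

Let $B$ bound $\log(n+m)$ and the bit length of each number in $I$. We use a random access machine on which arithmetic costs time polynomial in the bit length. All randomized algorithms below are always correct, and their running times are expectations.

### Treewidth

The *incidence graph* $H_I$ joins each constraint to its variables. The incidence graph of a matrix is defined in the same way. We assume that a nice tree decomposition $(T,\chi)$ of $H_I$ of width at most $k$ is given, where $k\ge1$ (Kloks 1994). It has $O(k(n+m))$ nodes, and its root and leaves have empty bags. A vertex is *forgotten at* $t$ if it occurs in a bag below $t$ but not in $\chi(t)$.

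A set $S$ of variables is *$k$-separated* if it is the set of variables in a union of components of $H_I-Z$, for some set $Z$ of at most $k+1$ vertices. For example, the variables forgotten at a node form such a set.

An assignment $\alpha$ is *$R$-narrow* if its values lie in $[-R,R]$ and $|A(\alpha|_S)|\le R$ for all constraints $A$ and all $k$-separated sets $S$. Every feasible assignment is $\Gamma$-narrow.

### Circuits and Graver Elements

Fix an integer matrix $M$, and write $\hat g=(g,Mg)$. A vector $h$ *conforms to* $g$ if every nonzero coordinate of $\hat h$ has the sign of the same coordinate of $\hat g$. We write $h\sqsubseteq g$ if, in addition, $|\hat h|\le|\hat g|$ coordinatewise.

A *Graver element* is a $\sqsubseteq$-minimal nonzero integer vector. A *circuit* is an integer vector $c$ with coprime entries for which $\hat c$ has inclusion-minimal nonempty support. A circuit remains a circuit when rows are added to $M$, and when columns on which it vanishes are deleted.

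**Proposition 1** (Schrijver 1986; part (c) by Cook, Fonlupt, and Schrijver 1986)**.** *Let $M$ have $n'$ columns and subdeterminants of absolute value at most $\Delta$, where $\Delta\ge1$.*

*(a) Every circuit $c$ has $\|\hat c\|_\infty\le\Delta$.*

*(b) Every real vector $g$ is a positive combination of circuits conforming to $g$. The number of terms can be bounded by the dimension of $\{h:\operatorname{supp}\hat h\subseteq\operatorname{supp}\hat g\}$.*

*(c) Every integer vector $g$ is a positive integer combination of at most $2n'$ Graver elements conforming to $g$.*

*(d) If $M$ is totally unimodular, every nonempty polytope given by integer bounds on $\hat h$ contains an integer point.*

**Proposition 2** (Steinitz lemma; Grinberg and Sevastyanov 1980)**.** *Vectors in $\mathbb R^t$ of $\ell_\infty$-norm at most $\beta$ that sum to zero can be ordered so that all prefix sums have norm at most $t\beta$.*

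## Faster Joins

This section proves the following theorem. Its formulation for narrow assignments will be needed in the next section.

**Theorem 3.** *Given $I$, the decomposition and an integer $R\ge1$, one can compute a feasible assignment that is at least as good as every $R$-narrow feasible assignment. If there is no $R$-narrow feasible assignment, the algorithm may instead return nothing. The expected running time is*
$$(2R+1)^{1.873(k+1)}\,(n+m)\,(k+B+\log R)^{O(1)}.$$
*In particular, taking $R=\Gamma$ solves $I$.*

Informally, we split a convolution into pieces and superpose many pieces in one Fourier transform. The pieces interfere with one another. We arrange that interference arises only from a sparse set of index pairs, which we enumerate and subtract.

Avoiding interference through induced matchings goes back to Birk, Linial, and Meshulam (1993). Alon, Moitra, and Sudakov (2012) construct nearly complete graphs with this property from Euclidean midpoints. Half-sums in cyclic groups serve a similar purpose in coded caching (Cheng et al. 2025). Our construction adds averaging over random modular lattices, as in Loeliger (1997). Filtering with random primes and scaling by bits are standard; see, for example, Saha and Ye (2026).

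### A Partition with Few Half-Sums

Throughout, $\sigma=1.1535$.

**Lemma 4.** *For all sufficiently large $d$, one can compute in expected time $O(7^d)$:*

- *a prime $L$ with $(2\sigma)^d\le L\le2(2\sigma)^d$;*
- *a partition of $\mathbb Z_L$ into $O(d2^d)$ classes of size at most $\lceil\sigma^d\rceil$;*
- *a set $D\subseteq\mathbb Z_L$ of size $O(d2^d)$ that contains $(u+v)/2$ whenever $u\ne v$ lie in the same class.*

*Proof.* **Counting lattice points.** Poisson summation gives
$$\theta(r):=\sum_{z\in\mathbb Z}e^{-z^2/(2r^2)}=r\sqrt{2\pi}\sum_{\ell\in\mathbb Z}e^{-2\pi^2r^2\ell^2}.$$
For $r_1^2=9/4$, $r_2^2=27/16$ and $r_3^2=9/16$, this yields
$$6.19909<\sqrt e\,\theta(r_1)<6.2,\qquad \sqrt e\,\theta(r_2)<5.37,\qquad \sqrt e\,\theta(r_3)<3.1 .$$
Let $S_a=\{x\in\mathbb Z^d:\|x\|_2^2\le r_a^2d\}$. Each point of $S_a$ contributes at least $e^{-d/2}$ to $\theta(r_a)^d$. Hence $|S_1|\le6.2^d$ and $|S_2|\le5.37^d$.

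For a lower bound, draw the coordinates of $x$ independently, with probabilities $e^{-z^2/(2r_1^2)}/\theta(r_1)$. Their second moment is $r_1^3\theta'(r_1)/\theta(r_1)$. Differentiating the formula above shows that it lies strictly between $r_1^2-10^{-9}$ and $r_1^2$.

By the law of large numbers, $(r_1^2-10^{-9})d\le\|x\|_2^2\le r_1^2d$ holds with probability at least $1/2$. Each such point has probability at most $6.199^{-d}$. Thus $|S_1|\ge6.199^d/2$.

Call a pair of distinct points $x,x'\in S_1$ *bad* if $x\equiv x'\pmod 2$ and $y=(x+x')/2\notin S_2$. Put $u=(x-x')/2$. The parallelogram law gives $\|y\|_2^2+\|u\|_2^2\le9d/4$, so $\|u\|_2^2\le9d/16$ for a bad pair. Therefore
$$\frac{\|y\|_2^2}{2r_2^2}+\frac{\|u\|_2^2}{2r_3^2}=\frac8{27}\bigl(\|y\|_2^2+3\|u\|_2^2\bigr)\le d .$$
The vectors $y,u$ determine the pair. Hence there are at most $(e\,\theta(r_2)\theta(r_3))^d\le16.647^d$ bad pairs.

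**Thinning.** Choose a prime $q\in[2.686^d,2\cdot2.686^d]$ and a uniformly random affine map $\psi:\mathbb Z^d\to\mathbb Z_q$. For large $d$, the points of $S_1$ are distinct modulo $q$, so their images are uniform and pairwise independent. Put $P_a=S_a\cap\psi^{-1}(0)$ and $\mu=|S_1|/q$. Then
$$2.3078^d/4\le\mu\le2.31^d .$$

The expected number of bad pairs in $P_1$ is at most $16.647^d/q^2$. This is $o(\mu)$, because $6.199\cdot2.686>16.65$. The expected size of $P_2$ is $o(2^d)$. By the inequalities of Chebyshev and Markov, the following hold with probability $1-o(1)$:

- $\mu/2\le|P_1|\le2\mu$;
- $P_1$ contains at most $\mu/8$ bad pairs;
- $|P_2|\le2^d$.

Repeat until they hold, and delete one point of each bad pair. Call the remaining set $P$. Choose a prime $L$ in the stated range. Since $2\sigma=2.307<2.3078$, we have $|P|\ge2L$ for large $d$. The midpoint of two distinct points of $P$ that agree modulo $2$ lies in $S_2$. It also lies in $\psi^{-1}(0)$, and hence in $P_2$.

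**Covering.** Choose $2d$ independent random affine maps $\varphi_a:\mathbb Z^d\to\mathbb Z_L$. By Chebyshev's inequality, a fixed $v\in\mathbb Z_L$ is missed by $\varphi_a(P)$ with probability at most $L/|P|\le1/2$. The expected number of elements missed by all maps is at most $L4^{-d}=o(1)$. Repeat until none is missed.

For each $v$, fix a pair $(a,x)$ with $x\in P$ and $\varphi_a(x)=v$. Group the elements by $a$ and by $x\bmod2$. There are at most $2d2^d$ groups. Cutting them into classes of size at most $\lceil\sigma^d\rceil$ adds at most $2^{d+1}$ classes.

Put $D=\bigcup_a\varphi_a(P_2)$. Distinct elements $\varphi_a(x)$ and $\varphi_a(x')$ of a class have half-sum $\varphi_a((x+x')/2)\in D$. Listing $S_1$ by backtracking and inspecting all pairs in $P_1$ takes time $6.2^dd^{O(1)}$, which dominates the other steps. □

### Convolution

**Lemma 5.** *Let $F,G,H$ be partial functions from $\{-N,\dots,N\}$ to $b$-bit integers. In expected time $N^{1.873}(b+\log N)^{O(1)}$, one can decide for every $t$ whether there are $i,j$ with $i+j=t$ and $F(i)+G(j)=H(t)$.*

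*Proof.* Indices below range over the domains of the respective functions. Replace $F(i)$ by $4NF(i)+i$, and do the same for $G$ and $H$. Since $|i+j-t|<4N$, the single equation $F(i)+G(j)=H(t)$ now expresses both conditions. Choose $\ell=O(b+\log N)$ such that $|F(i)+G(j)-H(t)|<2^\ell$ always holds.

Let $d$ be least with $(2\sigma^3)^d\ge2N+1$. Bounded $N$ is handled by enumeration, so we may apply Lemma 4. Every residue class modulo $L$ contains at most $g=\lceil\sigma^{2d}\rceil$ indices.

Choose $p$ uniformly among the first $2\ell g^2$ primes. Then $p\le g^2\ell^{O(1)}$, and $p$ divides a fixed nonzero difference $F(i)+G(j)-H(t)$ with probability at most $1/(2g^2)$. We compute, for all $t$ and all $a\in\mathbb Z_L$,
$$c(t,a)=\#\{(i,j): i\equiv a,\ i+j\equiv t\ (\mathrm{mod}\ L),\ \ F(i)+G(j)\equiv H(t)\ (\mathrm{mod}\ p)\}.$$

**Superposition.** For each class $V$, compute the table
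$$T_V(r,z)=\#\{(i,j): i\bmod L\in V,\ \ i/2+j\equiv r\ (\mathrm{mod}\ L),\ \ F(i)+G(j)\equiv z\ (\mathrm{mod}\ p)\}.$$
Here division by $2$ takes place in $\mathbb Z_L$. The table is one convolution over $\mathbb Z_L\times\mathbb Z_p$, so the fast Fourier transform computes it in time $Lp\,\ell^{O(1)}$.

For $a\in V$, read the entry $T_V(t-a/2,H(t))$. It counts the pairs $(i,j)$ with $i\bmod L\in V$ that satisfy the congruence modulo $p$ and
$$t-j\equiv(a+i)/2\pmod L .$$
Those with $i\equiv a$ are exactly the pairs counted by $c(t,a)$. Call the others *spurious*. By Lemma 4, every spurious pair has $(t-j)\bmod L\in D$.

**Subtraction.** For each $r\in D$, list the pairs $(a,i)$ such that $a$ and $i\bmod L$ are distinct members of one class with half-sum $r$. Sort this list by $F(i)\bmod p$. The lists have $O(N\sigma^d)$ entries in total.

For each $(t,j)$ with $r=(t-j)\bmod L\in D$, look up $H(t)-G(j)\bmod p$ in the list of $r$. For every entry $(a,i)$ found, subtract one from the number read for $(t,a)$. This removes each spurious pair exactly once and leaves $c(t,a)$.

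There are $O(N|D|g)$ lookups. To bound the entries found, note that $O(NL\sigma^dg^2)$ quadruples $(t,a,i,j)$ satisfy the conditions modulo $L$ for being spurious. Each has $i+j-t\equiv(i-a)/2\not\equiv0\pmod L$, so $F(i)+G(j)\ne H(t)$. The expected number of entries found is therefore $O(NL\sigma^d)$.

Up to factors $\ell^{O(1)}$, the transforms, lookups and subtractions cost
$$2^dLg^2,\qquad N2^dg,\qquad NL\sigma^d,$$
respectively. Each is $O((4\sigma^5)^d)$. This also covers the cost of Lemma 4, since $4\sigma^5>8$.

**Verification.** Repeat the computation with $\lceil\log_2g\rceil$ independent primes. Say that $(t,a)$ *survives* if all its counts are positive. If $t$ has a solution with $i\equiv a$, then $(t,a)$ survives. Otherwise each count is positive with probability at most $1/2$, so $(t,a)$ survives with probability at most $1/g$.

For each $t$, go through the surviving $a$ and test the at most $g$ indices $i\equiv a$ directly, stopping at the first solution. The answers are exact, and the expected number of tests is $O(N(L+g))$. The lemma follows because $\ln(4\sigma^5)/\ln(2\sigma^3)<1.8727$. □

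**Lemma 6.** *Let $U,W$ map the integer points of $[-R,R]^c$ to $b$-bit integers or $-\infty$. All values*
$$(U\oplus W)(z)=\max_{x+y=z}\bigl(U(x)+W(y)\bigr),\qquad z\in[-R,R]^c,$$
*can be computed in expected time $(2R+1)^{1.873c}(b+c+\log R)^{O(1)}$.*

*Proof.* The case $c=0$ is trivial. Put $Q=2R+1$ and
$$\iota(x)=\sum_{a=1}^cx_aQ^{a-1},\qquad\lambda(x)=\sum_{a=1}^cx_a(2Q)^{a-1}.$$
The map $\iota$ is a bijection from the box onto $\{-N,\dots,N\}$, where $2N+1=Q^c$.

Given a target value $Z(z)$ for each $z$, set $F(\iota(x))=\lambda(x)+(2Q)^cU(x)$ wherever $U(x)$ is finite. Define $G$ from $W$ and $H$ from $Z$ in the same way.

The coordinates of $x+y-z$ have absolute value below $2Q$. Successive reduction modulo $2Q$ thus shows that $F(\iota(x))+G(\iota(y))=H(\iota(z))$ forces $x+y=z$ and $U(x)+W(y)=Z(z)$. Conversely, these two equations imply both conditions of Lemma 5. One call to that lemma therefore tests all targets.

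Shift the finite values to be nonnegative, and let $U_r=\lfloor U/2^r\rfloor$ and $W_r=\lfloor W/2^r\rfloor$. For $r=b+1$ all finite values are zero, and one test computes $U_r\oplus W_r$. For smaller $r$,
$$2(U_{r+1}\oplus W_{r+1})\le U_r\oplus W_r\le2(U_{r+1}\oplus W_{r+1})+2 .$$
Three tests determine $U_r\oplus W_r$ from the previous level. Continue to $r=0$ and undo the shift. □

### The Algorithm

*Proof of Theorem 3.* We use the dynamic program of Ganian, Ordyniak and Ramanujan, except that the stored sums include only forgotten variables.

A *record* $(\tau,\gamma)$ at $t$ gives a value $\tau(x)\in[-R,R]$ to each variable in $\chi(t)$, and a value $\gamma(A)\in[-R,R]$ to each constraint in $\chi(t)$. An assignment $\alpha$ of the variables forgotten at $t$ *realizes* the record if:

- $A(\alpha)=\gamma(A)$ for every constraint $A\in\chi(t)$;
- $\alpha\cup\tau$ satisfies every constraint forgotten at $t$.

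We compute a value $v_t(\tau,\gamma)$ for each record, treating out-of-range records as having value $-\infty$. Let $t'$ denote the child of $t$, if it is unique.

- *Leaf.* The empty record has value $0$.
- *Introduce variable.* Copy the value from $t'$ for each value of the new variable.
- *Introduce constraint $A$.* Copy the value if $\gamma(A)=0$, and store $-\infty$ otherwise.
- *Forget variable $x$.* Let $a$ be the vector of coefficients of $x$ in the constraints of $\chi(t)$, and let $\eta_x$ be its objective coefficient. Maximize $v_{t'}(\tau\cup\{x\mapsto s\},\gamma-sa)+\eta_xs$ over $s\in[-R,R]$.
- *Forget constraint $A$.* Maximize $v_{t'}(\tau,\gamma\cup\{A\mapsto s\})$ over those $s$ with $s+A(\tau)\le b_A$.
- *Join of $t_1,t_2$.* For each $\tau$, set $v_t(\tau,\cdot)=v_{t_1}(\tau,\cdot)\oplus v_{t_2}(\tau,\cdot)$.

A newly introduced vertex has no forgotten neighbor. A forgotten constraint has all its variables in bags of the current subtree. The sets forgotten at the two children of a join are disjoint and nonadjacent. Induction over the rules now gives two properties.

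1. Every finite value $v_t(\tau,\gamma)$ equals $\eta(\alpha)$ for some $\alpha$ that realizes $(\tau,\gamma)$.
2. Let $\beta$ be feasible and $R$-narrow, and let $S$ be the set of variables forgotten at $t$. The record defined by $\tau=\beta|_{\chi(t)}$ and $\gamma(A)=A(\beta|_S)$ is in range and has value at least $\eta(\beta|_S)$.

At the root, these properties give the required guarantee. We recover an assignment by tracing back one record per node, which needs one scan of a table at each node.

A node other than a join takes $(2R+1)^{k+1}$ steps, up to the polynomial factor. By Lemma 6, a join with $c$ constraints takes $(2R+1)^{k+1-c+1.873c}$ expected steps, up to the same kind of factor. Summing over the nodes proves the theorem. □

## Free Variables

Partition the variables into a set $X$ and a set $Y$ of *free* variables. We require that each $y\in Y$ has constraints $y\le u_y$ and $-y\le-l_y$. The numbers $l_y$ and $u_y$ may be arbitrarily large in absolute value.

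A *block* is a component of $H_I-X$. Its *matrix* has the constraints of the block as rows and its free variables as columns. We use two bounds.

- The integer $\Delta\ge2$ bounds the absolute values of the subdeterminants of each block's matrix.
- The integer $\Gamma_X\ge1$ bounds $\sum_{A\in\mathcal B}|A(\alpha)|$ for each block $\mathcal B$ and each partial assignment $\alpha$ of variables in $X$ that extends to a feasible assignment.

If $Y=\emptyset$, the blocks are single constraints and we can take $\Gamma_X=\Gamma$. In general, $\Gamma$ can be exponential in the input size while $\Gamma_X$ and $\Delta$ are constant.

**Theorem 7.** *Given $I$, the decomposition, the partition $X\cup Y$ and bounds $\Delta,\Gamma_X$ as above, one can solve $I$ in expected time*
$$2^{O(k^3\log^3\Delta)}\,(2\Gamma_X+1)^{1.873(k+1)}\,(|I|+\log\Gamma_X)^{O(1)}.$$

We first show that Graver elements are narrow. We then find a reference assignment from which some solution differs by a narrow vector, and apply Theorem 3 to the difference.

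Lemma 8 adapts the packing argument for bounded treewidth of Robertson and Seymour (1986). The closest earlier result to Lemma 9 is the dimension-free proximity bound of Aprile et al. (2025) for totally unimodular matrices with few additional rows. Our use of the Steinitz lemma follows Eisenbrand and Weismantel (2018), and the augmentation scheme is standard (Eisenbrand et al. 2019).

### Graver Elements Are Narrow

In this subsection, $M$ is an integer matrix with incidence treewidth at most $k$ and subdeterminants of absolute value at most $\Delta$. Put $t=\lfloor(k+1)\log_2\Delta\rfloor$.

**Lemma 8.** *Deleting at most $t$ rows and columns in total makes $M$ totally unimodular.*

*Proof.* Suppose that $M$ is not totally unimodular. In a nice tree decomposition, choose a deepest node $s$ whose forgotten vertices induce a submatrix $M_s$ that is not totally unimodular. The root has this property, so $s$ exists. A block-diagonal matrix with totally unimodular blocks is totally unimodular. Hence $s$ is not a join, and it must be a forget node. Let $s'$ be its child.

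Delete the at most $k+1$ vertices of $\chi(s')$. The remaining matrix is block-diagonal, with a totally unimodular block formed by the vertices forgotten at $s'$ and a second block $M'$. No vertex of $M'$ is adjacent to a vertex of $M_s$.

Since $M_s$ has a subdeterminant of absolute value at least $2$, all subdeterminants of $M'$ have absolute value at most $\Delta/2$. Repeat the argument on $M'$. It can be applied at most $\log_2\Delta$ times. □

Say that a vector has *weight at most $w$* if it is a nonnegative combination of circuits of $M$ whose coefficients sum to at most $w$.

**Lemma 9.** *Every Graver element of $M$ has weight at most $w=\Delta^{O(t^2)}$.*

*Proof.* Call the rows and columns deleted in Lemma 8 *special*. Let $M_0$ be $M$ without its special rows. Its circuits are also circuits of $M$.

We first show that a Graver element $g$ of $M_0$ has weight at most $w_0=(2\Delta+1)^t$. In this part, conformity refers to $M_0$. Write $g$ as a positive combination of conforming circuits.

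Suppose that one of these circuits $c$ vanishes on the special columns. Then it is a circuit of a totally unimodular matrix, so $\hat c$ has entries in $\{0,\pm1\}$. Thus $c\sqsubseteq g$, and $g=c$.

Otherwise, group the circuits by their restrictions to the special columns. There are at most $w_0$ groups. Suppose that the coefficients of the group with restriction $u\ne0$ sum to more than $1$. Normalizing this group gives a real vector $h\sqsubseteq g$ with restriction $u$. The restriction of $g$ differs from $u$, since it is larger in absolute value wherever $u$ is nonzero.

The vectors $h\sqsubseteq g$ with restriction $u$ form a polytope defined by a totally unimodular matrix and integer bounds. By Proposition 1(d), it contains an integer point. This point is neither $0$ nor $g$, a contradiction. The coefficients in each group therefore sum to at most $1$, which proves the claim.

Now let $g$ be a Graver element of $M$. Write $g=g_1+\dots+g_r$ as a sum of Graver elements of $M_0$ that conform to $g$ with respect to $M_0$. Let $v_i$ be the vector of values of the special rows on $g_i$. Then $\|v_i\|_\infty\le\Delta w_0$.

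Put $v=\sum_iv_i$. Append to $v_1,\dots,v_r$ a list of $\|v\|_1$ signed unit vectors with sum $-v$. The whole sequence sums to zero.

No proper nonempty subsequence sums to zero. Otherwise both it and its complement would contain some $v_i$, because the appended vectors cannot cancel each other. The corresponding $g_i$ would sum to an integer vector $h\notin\{0,g\}$. On the special rows, the values of $h$ lie coordinatewise between $0$ and $v$. Hence $h\sqsubseteq g$ with respect to $M$, a contradiction.

Order the sequence as in Proposition 2. Its prefix sums, excluding the empty one, are distinct integer vectors of norm at most $t\Delta w_0$. Thus $r\le(2t\Delta w_0+1)^t$, and $g$ has weight at most $rw_0$. □

**Lemma 10.** *Every Graver element of $M$ is $R_0$-narrow, where $R_0=(2k+3)\Delta^2w=2^{O(k^2\log^3\Delta)}$.*

*Proof.* By Lemma 9, it suffices to show that each circuit $c$ is $(2k+3)\Delta^2$-narrow. Its entries have absolute value at most $\Delta$.

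Let $|Z|\le k+1$, let $U$ be a union of components of the incidence graph minus $Z$, and let $S$ be the set of variables in $U$. The variables in $Z$ contribute at most $(k+1)\Delta^2$ in absolute value to any row.

For a row $A\in U$, it follows that $|A(c|_S)|\le\Delta+(k+1)\Delta^2$. For a row outside $U\cup Z$, the partial sum is zero. It remains to consider a row $A\in Z$.

Let $S'$ consist of $S$ and the variables in $Z$, and put $c'=c|_{S'}$. Let $M_1$ be the submatrix with rows in $U$ and columns in $S'$. Consider the space of real vectors $h$ on $S'$ with
$$\operatorname{supp}(h,M_1h)\subseteq\operatorname{supp}(c',M_1c').$$
Impose at most $k+1$ further equations: $h$ vanishes on the variables in $Z$, and each row in $Z$ has value zero on $h$. Any solution, extended by zeros, satisfies $\operatorname{supp}\hat h\subseteq\operatorname{supp}\hat c$ and is therefore a multiple of $c$. So the space has dimension at most $k+2$.

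By Proposition 1(b), $c'$ is a positive combination of at most $k+2$ conforming circuits of $M_1$. Each coefficient is at most $\Delta$, since $\|c'\|_\infty\le\Delta$. Each of these circuits remains a circuit when the other rows of $M$, restricted to $S'$, are added. Its value on row $A$ thus has absolute value at most $\Delta$.

Consequently $|A(c')|\le(k+2)\Delta^2$. Removing the contribution of the variables in $Z$ proves the bound. □

### The Algorithm

Let $K$ bound all $|l_y|$ and $|u_y|$, let $C$ bound the absolute values of the objective coefficients, and put $\Omega=2nCK+C+1$. For an integer vector $b'$ of right-hand sides, define the auxiliary program $P(b')$. Its variables are the free variables $y$ and one new integer variable $e_A$ for each constraint $A$ of $I$:
$$\max\ \eta(y)-\Omega\sum_Ae_A\qquad\text{subject to}\qquad A(y)-e_A\le b'_A,\quad -e_A\le0\quad\text{for all }A .$$

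We use only vectors $b'$ that agree with $b$ on the variable bounds. Every feasible point then has $\eta(y)\le nCK+C\sum_Ae_A$. The program is feasible and its objective is bounded above, so it has an optimum.

Feasible points with $e=0$ have value at least $-nCK$, and all others have smaller value. Hence, if there is a feasible point with $e=0$, all optima have $e=0$.

Let $M$ be the matrix of this program. Its incidence graph arises from $H_I-X$ by attaching pendant paths, so we obtain a decomposition of width at most $k$. Its components correspond to the blocks. Adding unit rows and columns preserves the bound $\Delta$ on each component.

A Graver element of $M$ is supported in one component. By Lemma 10, it is $R_0$-narrow.

**Lemma 11.** *An optimum $z_0$ of $P(b)$ can be computed in expected time $2^{O(k^3\log^3\Delta)}|I|^{O(1)}$.*

*Proof.* Start with $y=0$ and $e_A=\max(0,-b_A)$. The initial gap to the optimum is at most $2^{\kappa}$ for a polynomially bounded $\kappa$. Write the constraints as $Mz\le\bar b$, and let $z$ be the current point.

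For each $\lambda\in\{1,2,4,\dots,2^\kappa\}$, apply Theorem 3 with $R=R_0$ to the constraints
$$Mg\le\lfloor(\bar b-Mz)/\lambda\rfloor$$
and the objective of $P(b)$. Move to the best resulting point $z+\lambda g$. Stop if it is no better than $z$.

Suppose that the gap is $\delta>0$, and let $n'$ be the number of columns of $M$. Apply Proposition 1(c) to the difference between an optimum and $z$. Some term $\mu g$ has objective value at least $\delta/(2n')$. By conformity, $z+\lambda g$ is feasible for all integers $0\le\lambda\le\mu$. In particular, $\mu\le\delta$.

Take the power of two $\lambda\in(\mu/2,\mu]$. Since $g$ is $R_0$-narrow, the corresponding call improves the objective by at least $\delta/(4n')$. The gap is an integer, so it vanishes after $O(n'\kappa)$ rounds. All points visited have polynomial bit length, by the bound on $\eta(y)$ above. □

**Lemma 12.** *For every $b'$ as above, $P(b')$ has an optimum $z'$ such that $z'-z_0$ is a sum of Graver elements of $M$, of which at most $\sum_{A\in\mathcal B}|b_A-b'_A|$ belong to each block $\mathcal B$.*

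*Proof.* Write the two systems as $Mz\le\bar b$ and $Mz\le\bar b'$. Choose an optimum $z'$ that minimizes $\|\hat z'-\hat z_0\|_1$. Express $z'-z_0$ as a sum of conforming Graver elements, with repetitions.

Call a row $r$ *critical* for a summand $g$ if $(Mg)_r\ne0$ and at most $|\bar b_r-\bar b'_r|$ summands are nonzero in that row. Suppose that $g$ has no critical row. In each row with $(Mg)_r\ne0$, the other summands then contribute at least $|\bar b_r-\bar b'_r|$ in the same direction.

If $(Mg)_r>0$, this gives
$$(M(z_0+g))_r\le(Mz')_r-|\bar b_r-\bar b'_r|\le\bar b_r .$$
If $(Mg)_r<0$, it gives
$$(M(z'-g))_r\le(Mz_0)_r-|\bar b_r-\bar b'_r|\le\bar b'_r .$$
The remaining inequalities are immediate. Thus $z_0+g$ is feasible for $P(b)$, and $z'-g$ is feasible for $P(b')$.

Optimality of $z_0$ shows that $g$ has nonpositive objective value. Hence $z'-g$ is an optimum closer to $z_0$, a contradiction. Every summand therefore has a critical row, and row $r$ is critical for at most $|\bar b_r-\bar b'_r|$ summands. □

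*Proof of Theorem 7.* Compute $z_0=(y_0,e_0)$ by Lemma 11. Translate the free variables of $I$ by $y_0$, and apply Theorem 3 with $R=(2R_0+1)\Gamma_X$. The running time is as claimed. If $I$ is infeasible, the algorithm returns nothing. Otherwise, it suffices to exhibit an optimal assignment whose translate is $R$-narrow.

All variables are bounded, so $I$ has an optimal assignment. Let $x^*$ be its restriction to $X$, and put $b'_A=b_A-A(x^*)$. The program $P(b')$ has a feasible point with $e=0$. The optimum supplied by Lemma 12 therefore has the form $z'=(y',0)$, and $(x^*,y')$ is optimal for $I$.

In each block, $z'-z_0$ is a sum of at most $\Gamma_X$ Graver elements. Hence $z'-z_0$ is $\Gamma_XR_0$-narrow for $M$. The entries of $x^*$ have absolute value at most $\Gamma_X$, so all translated variable values lie in $[-R,R]$.

Let $S$ be $k$-separated in $H_I$, arising from a union $U$ of components. The set $S\cap Y$, together with the variables $e_A$ for $A\in U$, is $k$-separated for $M$. Each row involves at most one of the new variables. The free variables in $S$ thus contribute at most $2\Gamma_XR_0$ in absolute value to each constraint of the translated instance. The variables in $S\cap X$ contribute at most $\Gamma_X$. The translated solution is $R$-narrow. □

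### Discussion

Taking $X=\emptyset$ and computing a decomposition (Bodlaender 1996) gives the following consequence.

**Corollary 13.** *ILP with explicit finite variable bounds has a zero-error fixed-parameter algorithm parameterized by the incidence treewidth and a given bound on the subdeterminants of the constraint matrix.*

Theorem 3 also applies to the two special cases considered by Ganian, Ordyniak and Ramanujan. If coefficients and variable values are bounded in absolute value by $A_{\max}$ and $X_{\max}$, take $R=nA_{\max}X_{\max}$. For non-negative instances, take $R$ to be the largest right-hand side, or $1$ if that is larger. Their Theorems 11 and 13 print the exponent $k+1$ for these cases. Both are deduced by substitution into their Theorem 6, which gives $2k+2$, and we compare with the latter bound.

The faster join matters when the objective coefficients are long. For polynomially bounded coefficients, ordinary fast convolution can be used instead, as in van Rooij, Bodlaender, and Rossmanith (2009). For $\Gamma\le4$, enumerating only the compatible pairs of records costs at most $(3\Gamma^2+3\Gamma+1)^{k+1}$ steps per join, which is below our bound. For every $\Gamma\ge5$, our base is smaller.

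## Concluding Notes

The incidence treewidth algorithm for ILP admits an exponent of $1.873$ in place of $2$. Its bound on partial sums is needed only for the variables outside blocks of bounded subdeterminants.

Our algorithms use randomness, whereas the original is deterministic, and the constants in Lemma 4 are far too large for practical use. We do not claim that the exponent is optimal. It also remains open whether the factor $2^{O(k^3\log^3\Delta)}$ in Theorem 7 can be reduced to $(k\Delta)^{O(k)}$.
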